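\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LO}{\mathcal{L}_\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Is One Average Enough? A Short Proof that\\
Weak Order Preservation Implies Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Fenchel--Young losses} include Softmax, Sparsemax and $\alpha$-Entmax.
Pu, Lian and Chen state that such a loss is Top-$k$ calibrated and
DCG-consistent whenever its prediction mapping is \textbf{weakly order
preserving}. We give a short proof based on averaging two coordinates. It
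needs no formula for the optimal scores, Bregman divergence, symmetry or
compactness argument. It proves the theorem for every regularizer in the sense
used by those authors, which concerns exact risk minimizers. The same lines
compute the exact cost of misordering two classes. This yields the stronger
standard notion of calibration, which concerns approximate minimizers, for
every continuous strictly convex regularizer with such a mapping. An example
shows that the stronger notion can fail without strict convexity.
\end{abstract}

\section{Introduction}

The \textbf{Fenchel--Young} (F-Y) framework \citep{blondel2020} builds a loss
and a prediction mapping from one convex regularizer $\Omega$. Models trained
with these losses are usually judged by how their scores rank the classes. One
therefore wants to know that minimizing the loss produces an optimal ranking.

Theorem~3.6 of \citet{pu2026}, the one theorem in their main text, gives a
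sufficient condition called \textbf{weak order preservation} (WOP): a larger
score never receives a smaller probability. Their argument is written for
Sparsemax. It solves for the optimal scores using the threshold formula,
compares classes inside and outside the support, and splits cases on $k$. The
general theorem is then asserted by analogy, although a general WOP mapping
need not have a threshold formula or attain the minimal risk.

Our proof never solves for the optimal scores. It compares the label
distribution $p$ with the distribution $q$ in which two probabilities are
replaced by their average. The paper contributes the following.
\begin{itemize}
\item A \textbf{short proof} of the general theorem, for all $k$ and for DCG at
once. WOP enters through a single use of the mean value theorem.
\item The \textbf{exact cost of a misordering}. The least excess risk of a score
vector that misorders the two classes is $\Omega(p)-\Omega(q)$; see
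Table~\ref{tab:gaps}.
\item The \textbf{exact scope} of the theorem for approximate minimizers: a
necessary and sufficient condition, and a WOP loss that violates it.
\end{itemize}

\begin{table}[t]
\centering
\caption{Least excess risk of misordering two classes with probabilities $a>b$.
Here $\alpha>1$.}
\label{tab:gaps}
\begin{tabular}{lcc}
\toprule
\textbf{Loss} & $\Omega(p)$ & $\Omega(p)-\Omega(q)$\\
\midrule
Softmax & $\sum_l p_l\log p_l$ & $a\log a+b\log b-(a+b)\log\frac{a+b}{2}$\\[3pt]
Sparsemax & $\frac12\|p\|_2^2$ & $\frac14(a-b)^2$\\[3pt]
$\alpha$-Entmax & $\frac{1}{\alpha(\alpha-1)}\big(\sum_l p_l^\alpha-1\big)$ &
$\frac{1}{\alpha(\alpha-1)}\big(a^\alpha+b^\alpha-2(\frac{a+b}{2})^\alpha\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Foundations}

\subsection{Preliminaries}

There are $C$ classes, $\Delta^C$ is the probability simplex, and
$e_1,\dots,e_C$ are its vertices. We condition on an input and write
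$s\in\R^C$ for the scores. As in the proof of \citet{pu2026}, the label $y$ is
one-hot with mean $p\in\Delta^C$. Appendix~\ref{app:multi} reduces multi-hot
labels to this case.

For $i\ne j$, let $A=A_{ij}$ be the linear map that replaces coordinates $i$ and
$j$ by their mean. It is symmetric, satisfies $A^2=A$, maps $\Delta^C$ into
itself, and obeys
\begin{equation}\label{eq:A}
\ip{u}{v-Av}=\tfrac12(u_i-u_j)(v_i-v_j).
\end{equation}

\subsection{Evaluation Metrics}\label{sec:metrics}

Given weights $w_1\ge\dots\ge w_C$, a ranking $\pi$ has expected utility
$U_w(p,\pi)=\sum_r w_r\,p_{\pi(r)}$. Top-$k$ accuracy is the case
$w_r=\mathbf 1\{r\le k\}$, and DCG is the case $w_r=1/\log_2(r+1)$. Their
product gives DCG@$k$. We call $s$ \emph{optimal} for $p$ if every ranking that
sorts $s$ in decreasing order maximizes $U_w(p,\cdot)$. Ties may thus be broken
arbitrarily.

Any ranking that sorts $p$ maximizes $U_w(p,\cdot)$, because exchanging an
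inverted pair never lowers the utility. Hence, for every $w$,
\begin{equation}\label{eq:pair}
s\text{ is not optimal for }p
\quad\Longrightarrow\quad
p_i>p_j\text{ and }s_i\le s_j\text{ for some }i,j.
\end{equation}

\subsection{Fenchel--Young Framework and Calibration}

For a convex function $\Omega:\Delta^C\to\R$, put
\[
\Omega^*(s)=\sup_{p\in\Delta^C}\{\ip{s}{p}-\Omega(p)\},\qquad
\LO(y,s)=\Omega^*(s)+\Omega(y)-\ip{s}{y}.
\]
The prediction mapping is $\hat p=\nabla\Omega^*$, whenever $\Omega^*$ is
differentiable. Up to a term free of $s$, the conditional risk $\E\,\LO(y,s)$ is
\[
R_p(s)=\Omega^*(s)-\ip{s}{p}.
\]
Since $\nabla R_p=\hat p-p$, a minimizer of $R_p$ satisfies $\hat p(s)=p$. We
also have
\begin{equation}\label{eq:bayes}
\inf_s R_p(s)=-\Omega(p).
\end{equation}
For continuous $\Omega$, this is the fact that a closed proper convex function
equals its biconjugate \citep[Theorem~12.2]{rockafellar1970}. For other
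$\Omega$, we replace $\Omega$ by its closure $p\mapsto-\inf R_p$. The closure
lies below $\Omega$ and above each $\ip{s}{\cdot}-\Omega^*(s)$, so this changes
neither $\Omega^*$ nor $R_p$. Strict convexity below refers to the closure.

\begin{definition}[Calibration]
Fix a metric $U_w$. The loss $\LO$ is
\begin{itemize}
\item \textbf{calibrated at minimizers} if, for every $p$, every minimizer of
$R_p$ is optimal for $p$;
\item \textbf{calibrated with a gap} if, for every $p$,
$\inf\{R_p(s): s\text{ is not optimal for }p\}>\inf R_p$.
\end{itemize}
For DCG, the customary word is \emph{consistent}.
\end{definition}

The first notion is the one established in the proof of
\citet[Appendix~B.1]{pu2026}. The second is stronger and is the definition of
\citet{yang2020}. We treat both.

\section{Main Results}

\subsection{Consistency for Softmax and Sparse F-Y Losses}

Let $p_i>p_j$ and $q=Ap$. By \eqref{eq:A},
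\begin{equation}\label{eq:lower}
R_p(s)-R_q(s)=\tfrac12(s_j-s_i)(p_i-p_j)\ge0
\qquad\text{whenever }s_i\le s_j.
\end{equation}
This already settles the familiar losses, including Proposition~3.3 of
\citet{pu2026}.

\begin{proposition}
Softmax, Sparsemax and $\alpha$-Entmax are Top-$k$ calibrated for all $k$ and
DCG-consistent, with a gap.
\end{proposition}

\begin{proof}
If $p_i>p_j$ and $s_i\le s_j$, then \eqref{eq:lower} and \eqref{eq:bayes} give
$R_p(s)-\inf R_p\ge\Omega(p)-\Omega(q)$. This is positive, because $\Omega$ is
symmetric and strictly convex and $q$ is the midpoint of $p$ and $p$ with
coordinates $i,j$ exchanged. Now apply \eqref{eq:pair}.
\end{proof}

\subsection{Consistency under Weak Order Preservation}

\begin{definition}[\citealp{pu2026}]
The mapping $\hat p$ is \textbf{WOP} if $s_i>s_j$ always implies
$\hat p_i(s)\ge\hat p_j(s)$, and equality occurs for some $s,i,j$ with
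$s_i>s_j$.
\end{definition}

Our proof uses only the implication, so it also covers strictly order
preserving mappings.

\begin{theorem}[WOP implies calibration]\label{thm:main}
Suppose that $\hat p=\nabla\Omega^*$ is WOP.
\begin{enumerate}
\item[(a)] $\LO$ is Top-$k$ calibrated for all $k$ and DCG-consistent, at
minimizers.
\item[(b)] If $\Omega$ is strictly convex, both properties hold with a gap.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:pair}, it suffices to fix one of the finitely many pairs with
$p_i>p_j$ and to study the half-space $s_i\le s_j$. Put $q=Ap\ne p$.

If $u_i\ne u_j$, the mean value theorem and \eqref{eq:A} give a point $z$
strictly between $u$ and $Au$ with
\[
\Omega^*(u)-\Omega^*(Au)=\tfrac12\big(\hat p_i(z)-\hat p_j(z)\big)(u_i-u_j).
\]
This is nonnegative by WOP, since $z_i-z_j$ is a positive multiple of
$u_i-u_j$. If $u_i=u_j$, then $Au=u$. As $\ip{Au}{p}=\ip{u}{q}$, we obtain
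$R_p(Au)\le R_q(u)$ for all $u$. The point $Au$ lies in the half-space, so
together with \eqref{eq:lower} this proves
\begin{equation}\label{eq:key}
\boxed{\ \inf_{s:\,s_i\le s_j}R_p(s)=\inf_s R_q(s).\ }
\end{equation}

(a) If a minimizer $s$ of $R_p$ had $s_i\le s_j$, it would also minimize $R_q$,
by \eqref{eq:lower} and \eqref{eq:key}. Then $p=\hat p(s)=q$, a contradiction.

(b) By \eqref{eq:bayes} and \eqref{eq:key}, the least excess risk on the
half-space is $\Omega(p)-\Omega(q)$. In particular $\Omega(q)\le\Omega(p)$. The
same applies to $m=(p+q)/2$, which has $m_i>m_j$ and $Am=q$. Thus
$\Omega(q)\le\Omega(m)<\frac12\big(\Omega(p)+\Omega(q)\big)$, and
$\Omega(p)-\Omega(q)>0$.
\end{proof}

The weights play no role in the proof, so it covers every metric of
Section~\ref{sec:metrics}. For the symmetric regularizers of
Table~\ref{tab:gaps}, the inequality $\Omega^*(Au)\le\Omega^*(u)$ follows at
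once from the symmetry and convexity of $\Omega^*$. The entries of the table are
therefore exact.

\paragraph{Part (a) on its own.}
If only (a) is wanted, even the averaging can be skipped. Let $s$ minimize
$R_p$ and suppose $s_i\le s_j$. By WOP, $t\mapsto\Omega^*(s+t(e_j-e_i))$ has a
nonnegative derivative for $t>0$, so it is nondecreasing on $[0,\infty)$. Its
derivative at $0$ is $p_j-p_i$. Hence $p_i\le p_j$, and \eqref{eq:pair} applies.

\subsection{The Role of Strict Convexity}

The hypothesis of (b) is automatic if every $R_p$ has a minimizer. Indeed, let
$m$ be the midpoint of $p\ne p'$ and let $s$ minimize $R_m$. Then
$\hat p(s)=m\ne p$, so $s$ does not minimize $R_p$, and
\[
-2\Omega(m)=R_p(s)+R_{p'}(s)>-\Omega(p)-\Omega(p').
\]
When minimizers can fail to exist, some hypothesis beyond WOP is needed.

\begin{proposition}[Exact scope]\label{prop:scope}
\leavevmode
\begin{enumerate}
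\item[(i)] A WOP loss is DCG-consistent with a gap if and only if
$\Omega(A_{ij}p)<\Omega(p)$ whenever $p_i>p_j$. The same condition
characterizes Top-$k$ calibration with a gap for all $k$.
\item[(ii)] For $C\ge3$, the regularizer
$\Omega(p)=-(p_1\cdots p_C)^{1/C}-\min_l p_l$ has a WOP prediction mapping. Its
loss is not calibrated with a gap for DCG, nor for Top-$k$ with any
$k\le C-2$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:scope}.
\end{proof}

Thus Theorem~3.6 of \citet{pu2026} holds without restriction in the sense of
their proof. Read with the gap definition, it holds exactly under the condition
in (i).

\section{Related Works}

\textbf{Earlier proofs of calibration.}
\citet{ravikumar2011} and \citet{yang2020} obtain NDCG-consistency and Top-$k$
calibration for losses written as a Bregman divergence composed with a suitable
link. As \citet{pu2026} point out, sparse F-Y losses differ from the Bregman
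divergences of their regularizers, so these results do not apply directly. The
closest earlier statement is Proposition~4 of \citet{duchi2018}. It gives Top-1
calibration for symmetric $\Omega$ that is either uniformly convex, or strictly
convex with all minimal risks attained. Another route first bounds the distance
from the predicted to the true distribution by the excess risk, and then bounds
the metric by that distance. The first step uses strong convexity
\citep{nowak2019,blondel2019} or a modulus of convexity \citep{bao2025}. That
route gives rates and can be adapted to prove (b). Identity \eqref{eq:key}
removes the need for the distance estimate, and strict convexity is used at a
single midpoint.

\textbf{Ideas used here.}
Reducing position-weighted metrics to the order of pairs, as in
\eqref{eq:pair}, follows the theory of order-preserving losses
\citep{zhang2004,calauzenes2013}. Averaging two coordinates is the elementary
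transfer of majorization theory \citep{hardy1952}. For two classes, comparing
the Bayes risks at $p$ and at $(\frac12,\frac12)$ is the calibration formula of
\citet{bartlett2006}, and \citet{pires2016} reduce multiclass Top-1 calibration
functions to binary comparisons of this kind. What we add is that WOP alone
makes the comparison exact, for every pair of classes. The difference between
the two notions of calibration is well known; see \citet{khurana2025} for
differentiable surrogates.

\section{Conclusion}

Under WOP, misordering two classes costs exactly as much as being unable to
tell them apart. This is identity \eqref{eq:key}, and it has two consequences:
\begin{itemize}
\item Exact minimizers of any WOP loss rank optimally, for every $k$ and for
DCG.
\item All sufficiently accurate approximate minimizers do so precisely when
averaging two unequal probabilities always strictly lowers $\Omega$. Strict
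convexity guarantees this.
\end{itemize}

\appendix
\section{Supplementaries of Main Results}

The proof of Theorem~\ref{thm:main} does not depend on this appendix.

\subsection{Proof of Proposition~\ref{prop:scope}}\label{app:scope}

\paragraph{1. The criterion.}
Sufficiency follows from \eqref{eq:pair}, \eqref{eq:bayes} and \eqref{eq:key}.
Conversely, suppose that the condition fails for some $p_i>p_j$. By
\eqref{eq:key}, there are scores $s^n$ with $s^n_i\le s^n_j$ and
$R_p(s^n)\to\inf R_p$. Since $R_p$ is continuous, we may take $s^n_i<s^n_j$. A
ranking that sorts $s^n$ then puts $j$ at some position $k_n$ ahead of $i$.
Exchanging $i$ and $j$ strictly improves both DCG and Top-$k_n$ accuracy. So
there is no gap for DCG, and none for any $k$ that equals $k_n$ infinitely
often. This proves (i).

\paragraph{2. The example has a prediction mapping.}
Write $G(p)=(p_1\cdots p_C)^{1/C}$. For $p,p'\in\Delta^C$ with positive entries,
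the AM--GM inequality gives
\[
\frac{G(p)+G(p')}{G(p+p')}\le
\frac1C\sum_l\frac{p_l}{p_l+p'_l}+\frac1C\sum_l\frac{p'_l}{p_l+p'_l}=1,
\]
with equality only if $p=p'$. Hence the continuous function $\Omega$ is convex
on $\Delta^C$ and strictly convex on its relative interior. It vanishes on the
boundary.

Let $c$ be the uniform distribution. For a boundary point $p$, every coordinate
of $(1-t)p+tc$ is at least $t/C$, and the largest is at least $1/C$. Moving from
$p$ to this point thus lowers $\Omega$ by at least $t^{1-1/C}/C$, while it
changes $\ip{s}{p}$ by $O(t)$. So every maximizer of $\ip{s}{p}-\Omega(p)$ is
interior, and the maximizer is unique. The subgradients of $\Omega^*$ at $s$ are
exactly the maximizers, and a convex function with a unique subgradient at a
point is differentiable there \citep[Theorems~23.5 and~25.1]{rockafellar1970}.
Therefore $\hat p(s)$ exists and is the maximizer.

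\paragraph{3. The mapping is WOP.}
If $s_i>s_j$ and $\hat p_i(s)<\hat p_j(s)$, exchanging these two probabilities
would increase $\ip{s}{p}$ and preserve $\Omega$. This is impossible. For the
required tie, take $s=e_1/(C-1)$. Every $p\in\Delta^C$ satisfies
$\ip{s}{p}+\min_l p_l\le1/(C-1)$ and $G(p)\le1/C$, with equality in both at
$c$. Thus $\hat p(s)=c$, although $s_1>s_2$.

\paragraph{4. There is no gap.}
Let the label always be $e_1$, and put $s^n=(0,\frac1n,\dots,\frac1n,-n)$. Both
$G(p)$ and $\min_l p_l$ are at most $p_C^{1/C}$, so
\[
0\le\LO(e_1,s^n)=\Omega^*(s^n)\le
\frac1n+\max_{0\le z\le1}\big(2z^{1/C}-nz\big)\longrightarrow0.
\]
Yet every $s^n$ ranks the true class at position $C-1$. This is suboptimal for
DCG and for Top-$k$ with $k\le C-2$, which proves (ii). \qed

\subsection{Multi-hot Labels}\label{app:multi}

The following reduction is standard \citep{ravikumar2011,menon2019}. Assign to
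each label $y\in\{0,1\}^C$ a gain vector $g(y)\in\R_+^C$. Consider the loss
$\sum_l g_l(y)\LO(e_l,s)$ and the metric $\sum_r w_r\,g_{\pi(r)}(y)$. Given the
input $x$, put
\[
W=\big\|\E[g(y)\mid x]\big\|_1,\qquad p=\E[g(y)\mid x]/W.
\]
If $W=0$, every ranking is optimal, and we let $p$ be uniform. The conditional
risk is $WR_p(s)$ plus a term free of $s$, and the conditional metric is
$WU_w(p,\pi)$. Theorem~\ref{thm:main} therefore applies unchanged.

The choice $g(y)=y$ sums the loss over the relevant items, as in the Softmax
loss of \citet{pu2026}. It gives consistency for Precision@$k$, DCG and
DCG@$k$. With $g(0)=0$, the choice $g(y)=y/\mathrm{IDCG@}k(y)$ gives NDCG@$k$,
where the denominator is the largest DCG@$k$ attainable for $y$. The choice
$g(y)=y/\|y\|_1$ gives Recall@$k$; its loss equals $\LO(y/\|y\|_1,s)$ up to a
term free of $s$.

The gains in the loss and in the metric must match. For instance, let
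$y=(1,0,0)$ with probability $0.4$ and $y=(0,1,1)$ otherwise. The loss with
$g(y)=y/\|y\|_1$ has $p=(0.4,0.3,0.3)$ and ranks item~1 first, whereas DCG on
the raw labels ranks it last.

\subsection{From Conditional to Population Risk}

For completeness, we include the usual passage from a gap to convergence
\citep[cf.][]{zhang2004}, in the setting of Appendix~\ref{app:multi}.

\begin{proposition}
Suppose that $\hat p$ is WOP and that $\Omega(A_{ij}p)<\Omega(p)$ whenever
$p_i>p_j$. If the expected loss of measurable scoring functions $f_n$ tends to
its infimum over all measurable functions, then their expected metric tends to
its supremum.
\end{proposition}

\begin{proof}
By \eqref{eq:bayes}, the conditional excess risk of $f$ is
$\delta_f(x)=W(x)\,\LO(p(x),f(x))$. Choosing at each $x$ the first point $s$ in
a fixed enumeration of $\mathbb Q^C$ with $\LO(p(x),s)<\varepsilon$ shows that
$\inf_f\E\,\delta_f=0$. The assumption therefore says that
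$\E\,\delta_{f_n}\to0$.

Let $\gamma(x)>0$ be the minimum of $W\big(\Omega(p)-\Omega(A_{ij}p)\big)$ over
the pairs with $p_i>p_j$, or $+\infty$ if there is no such pair. By
\eqref{eq:pair} and \eqref{eq:lower}, a suboptimal $f_n(x)$ has
$\delta_{f_n}(x)\ge\gamma(x)$. Markov's inequality gives
\[
\mathbb P\big(f_n(x)\text{ is not optimal}\big)\le
\mathbb P(\gamma<\varepsilon)+\E\,\delta_{f_n}/\varepsilon.
\]
Let $n\to\infty$ and then $\varepsilon\downarrow0$. The claim follows because
the metric is bounded.
\end{proof}

\end{document}
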